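# Minimax Covariance Function Estimation for High-Dimensional Functional Time Series with Infinite-Dimensional Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $N$ functional time series of length $T$ in which latent functional factors act through bounded linear operators, and ask how accurately the sparse idiosyncratic covariance functions can be estimated. The factors may have infinite rank and arbitrary dynamics. The answer depends on how closely each common component is reproduced by a cross-sectional average with operator weights of size $L$. For Gaussian idiosyncratic components we obtain matching upper and lower bounds, using an estimator that alternates convex programming with functional shrinkage. Under the dual factor structure of Leng, Li, Shang and Xia (2024), and without Gaussianity, this estimator removes every power of the sieve dimension from their rate and squares the sieve error. When the reproduction error decays like $L^{-\beta}$, the minimax rate contains the nonparametric term $T^{-\beta/(2\beta+1)}$. For serially independent errors in large panels this term becomes $T^{-\beta/(\beta+1)}$, which produces an elbow at $\beta=1$.

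*Keywords*: Covariance operator, functional factor model, functional shrinkage, ill-posed problem, minimax rate, sparsity.

## 1 Introduction

Large collections of curves recorded over time, such as the intraday returns of many stocks, usually move together. Their matrix of covariance functions is then far from sparse, and direct thresholding (Fang, Guo and Qiao, 2024) does not apply. The usual remedy follows the POET method of Fan, Liao and Mincheva (2013). It attributes the co-movement to latent factors and imposes sparsity only on the covariance $C_\varepsilon$ of what remains. The statistical problem is to separate these two parts.

Several functional factor models have been used for this purpose. Tavakoli, Nisol and Hallin (2023) take scalar factors with functional loadings, and Guo et al. (2025) take functional factors with scalar loadings. For both models, with a fixed number of factors, Li, Qiao and Wang (2025) estimate $C_\varepsilon$ at the entrywise rate $(\log N/T)^{1/2}+N^{-1/2}$. For independent scalar data, Liao (2016) states that $N^{-1/2}$ can be lowered to $N^{-1}$. Leng, Li, Shang and Xia (2024), henceforth LLSX, treat the general model with functional factors and operator loadings. They expand the factors in $q$ basis functions, with approximation error $\xi_q$, and apply principal components. Their main result, Theorem 4.2, gives the entrywise rate

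$$
q\omega+q^2T^{-1/2}+q^3N^{-1/2}+q^3\xi_q,\qquad \omega=T^{-1/2}[\log(N\vee T)]^{1/2+1/(2\gamma)},\tag{1.1}
$$

where $\gamma$ is a mixing exponent, together with the corresponding $\ell_1$ rate. As far as we know, this is the best available bound for operator loadings. Li, Qiao and Wang (2025, Remark 2.5) set that model aside, citing the accumulation of errors. Moreover, (1.1) treats all $q$ coefficients as strong factors, whereas the coefficients of a fixed square-integrable factor have variances tending to zero.

In this paper we neither truncate nor estimate the factors, and we obtain three results. First, in the setting of LLSX we replace (1.1) by $\omega+\xi_q^2$ plus a term which is at most $N^{-1/2}$ and vanishes under exact sparsity. Second, for factors of unrestricted rank and Gaussian errors, we determine the minimax rate up to constants. Third, we treat the ill-posed case, in which the common components can be reproduced only approximately by weights of any given size. Nonparametric exponents then appear, and serial correlation of the errors changes them.

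Our method draws on several earlier ideas. Describing common components through well-diversified averages goes back to Chamberlain (1983) and Forni and Lippi (2001); see Fan and Liao (2022) for weights chosen in advance. Our weights resemble the bridge functions of Imbens, Kallus and Mao (2021), and we combine them in a doubly robust manner (e.g., Bennett et al., 2023). Our measure of ill-posedness is analogous to the distance functions of Hofmann (2006). Exact separation of low-rank and sparse matrices is studied by Chandrasekaran et al. (2011), and geometrically decreasing thresholds are used by Netrapalli et al. (2014). Our second estimator adapts the ridge variance estimator of Liu, Zheng and Feng (2020). The lower bounds hide noise in the signal, as in Wang et al. (2008). Their $\log N$ part is the familiar bound for sparse covariance matrices (Cai and Zhou, 2012; Rigollet and Tsybakov, 2012).

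Section 2 sets out the model, Section 3 the estimators and Section 4 the theory. Section 5 lists open problems. Appendix A proves the theorems, Appendix B proves the lemmas, and Appendix C states the standard inequalities that we use. We write $\|\cdot\|_O$, $\|\cdot\|_S$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms, and $A^*$ for the adjoint. For a matrix of operators $D=(D_{ij})$, put $\|D\|_{\max}=\max_{i,j}\|D_{ij}\|_S$ and $\|D\|_{\ell_1}=\max_i\sum_j\|D_{ij}\|_S$. For a random element, $\|Y\|_{L^p}=(\mathsf E\|Y\|^p)^{1/p}$, with the Hilbert–Schmidt norm used for operators. We abbreviate "with probability approaching one" to *w.p.a.1*.

## 2 Fully functional factor models

Let $\mathscr H_1,\dots,\mathscr H_N$ be real separable Hilbert spaces with direct sum $\mathscr H$, and let $e_i:\mathscr H\to\mathscr H_i$ be the coordinate projection. We observe

$$
X_{it}=B_iF_t+\varepsilon_{it}=:\chi_{it}+\varepsilon_{it},\qquad i\le N,\ t\le T.\tag{2.1}
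$$

Here $F_t$ stacks the functional factors into an element of a separable Hilbert space, and $B_i$ is a bounded operator from that space into $\mathscr H_i$. The vectors $\varepsilon_t\in\mathscr H$ are centred, with common covariance operator

$$
C_\varepsilon\in\mathcal S(\iota,\varpi)=\Big\{\Sigma\succeq0:\ \max_i\sum_j\|\Sigma_{ij}\|_S^\iota\le\varpi\Big\}.
$$

The exponent $0\le\iota<1$ is fixed, $0^0=0$, and $\varpi\ge1$ may depend on $N$.

To a sequence $Y_1,\dots,Y_T$ we attach the operator $\mathbf Ya=T^{-1/2}\sum_ta_tY_t$ on $\mathbb R^T$. Then $\|\mathbf Y\|_S^2=T^{-1}\sum_t\|Y_t\|^2$, and $\mathbf Y\mathbf Y^*$ is the uncentred sample covariance. We write $\mathbf X,\boldsymbol\chi,\mathbf E$ for the operators attached to $X_t,\chi_t,\varepsilon_t$, and $\mathbf X_i=e_i\mathbf X$, and so on.

A *weight* for series $i$ is a row $U=(U_1,\dots,U_N)$ of bounded operators $U_k:\mathscr H_k\to\mathscr H_i$. Its *size* is $|U|=(N\sum_k\|U_k\|_O^2)^{1/2}$, so a plain average has size one. We have

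$$
\|U\|_O\le N^{-1/2}|U|,\qquad\sum_k\|U_k\|_O\le|U|\le N^{1/2}\|U\|_S.\tag{2.2}
$$

The *aggregation error* of the model is

$$
\psi(L)=\max_{i\le N}\ \min_{|U|\le L}\|\boldsymbol\chi_i-U\boldsymbol\chi\|_S,\qquad L\ge1.
$$

The minimum exists, because compressing $U_k$ to the finite-dimensional spans of $\{\chi_{kt}\}_t$ and $\{\chi_{it}\}_t$ increases neither the size nor the error. In the following examples, $\Omega=N^{-1}\sum_kB_k^*B_k$.

**Example 1** (dual factor structure). LLSX write $F_t=\Phi G_t+\eta_t$ with $G_t\in\mathbb R^q$. Thus $\chi_{it}=\Lambda_iG_t+B_i\eta_t$ with $\Lambda_i=B_i\Phi$. Suppose that $\|\Lambda_i\|_O$ and $\|B_i\|_O$ are uniformly bounded, and that the eigenvalues of $\Omega_\Lambda=N^{-1}\sum_k\Lambda_k^*\Lambda_k$ are bounded away from zero. The weight $U_k=\Lambda_i\Omega_\Lambda^{-1}\Lambda_k^*/N$ has bounded size and reproduces $\Lambda_iG_t$. By (2.2), $\psi(L)=O(\|\boldsymbol\eta\|_S)$ for a constant $L$ that does not depend on $q$.

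**Example 2** (comparable loadings). Suppose that $B_i^*B_i\preceq\kappa\Omega$ for all $i$, with $\kappa\ge1$. Restrict the $B_k$ to the span of $F_1,\dots,F_T$, form $\Omega$ from the restrictions, and take $U_k=B_i\Omega^+B_k^*/N$, where $^+$ denotes the Moore–Penrose inverse. This gives $\psi(\kappa)=0$ for every factor path. The example covers both models of Li, Qiao and Wang (2025) with bounded pervasive loadings. It also allows compact loadings of infinite rank.

**Example 3** (ill-posed loadings). Suppose that $\|B_i\|_O\le1$ and that the source condition $F_t=\Omega^\beta F_t^\circ$ holds with $\|\mathbf F^\circ\|_S\le1$. Put $g(x)=x^{-1}I(x>1/L)$ and $U_k=B_ig(\Omega)B_k^*/N$. This gives $\psi(L)\le L^{-\beta}$ for every $L\ge1$.

## 3 Estimation methodology

Let $\widehat C=\mathbf X\mathbf X^*$. If $U$ reproduces $\boldsymbol\chi_i$, then $e_i-U$ nearly annihilates $\widehat C-C_\varepsilon$. A weight of moderate size, on the other hand, has little effect on a sparse matrix. This suggests estimating the weights and $C_\varepsilon$ in turn.

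Let $s_\rho(C)$ be $C$ multiplied by a scalar function of $\|C\|_S$. We require that $\|s_\rho(C)-C\|_S\le\rho$, and that $s_\rho(C)=0$ when $\|C\|_S\le\rho$. Hard and soft thresholding both qualify. Given $L\ge1$, $\rho>0$ and an integer $J\ge1$, set $\Sigma^{(0)}=0$ and $\rho_r=2^{J-r}\rho$. For $r=1,\dots,J$, put $A=\widehat C-\Sigma^{(r-1)}$ and carry out two steps.

**Step 1.** For every $i$, compute $v_i=e_i-\widehat U_i$, where

$$
\widehat U_i\in\operatorname*{arg\,min}_{|U|\le2L}\|(e_i-U)A\|_S.\tag{3.1}
$$

**Step 2.** For all $i,j$, set

$$
\Sigma^{(r)}_{ij}=s_{\rho_r}\big(\Sigma^{(r-1)}_{ij}+v_iAv_j^*\big).\tag{3.2}
$$

The estimator is $\widetilde C_\varepsilon=\Sigma^{(J)}$, with $J=\lceil\log_2T\rceil$ unless stated otherwise. Every iterate is self-adjoint. All operators may be compressed to the spans of the observed curves, so (3.1) is a finite-dimensional convex programme. No factor number has to be selected.

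For serially independent errors we also use an explicit estimator. Let $\Delta=(N^{-1}\langle X_t,X_s\rangle)_{T\times T}$ and $P=(I_T+\Delta)^{-1}$, and define

$$
\widetilde C^{\,\sharp}_{\varepsilon,ij}=s_\rho\Big(\frac{T}{\operatorname{tr}P}\,\mathbf X_iP\mathbf X_j^*\Big).\tag{3.3}
$$

## 4 Large sample theory

### 4.1 Regularity conditions

Fix $m\ge2$ and put $c_0=10^{-6}$. We have not tried to optimise constants.

**Assumption 1.** *The factors are non-random, and:*

*(i) $\psi(L)\le\xi$ for given $L\ge1$ and $0\le\xi\le1$;*

*(ii) for a given integer $q\ge1$, the eigenvalues $\nu_1\ge\nu_2\ge\cdots$ of $\boldsymbol\chi^*\boldsymbol\chi/N$ satisfy $\sum_l\nu_l\le mq$ and $\sum_{l>q}\nu_l\le m$.*

**Assumption 2.** *The vectors $\varepsilon_1,\dots,\varepsilon_T$ are jointly Gaussian, with $C_\varepsilon\in\mathcal S(\iota,\varpi)$. There is an operator $\Gamma\succeq0$ such that*

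$$
\mathsf{Var}\Big(\sum_t\langle g_t,\varepsilon_t\rangle\Big)\le\sum_t\langle g_t,\Gamma g_t\rangle\quad\text{for all }g_1,\dots,g_T\in\mathscr H,\tag{4.1}
$$

*with $\max_i\operatorname{tr}\Gamma_{ii}\le m$ and $\max_i\sum_j\|\Gamma_{ij}\|_1\le mN/L^2$.*

**Assumption 3.** *$(q+\log N)^3\le T$, $\ L^2\le T$ and $L^2\varpi\le c_0N$.*

The next assumption is an alternative to the first three. It allows random factors and non-Gaussian errors.

**Assumption 4.** *(i) The loadings are as in Example 1. The eigenvalues of $\mathbf G\mathbf G^*$ are bounded away from zero w.p.a.1, and $\|\boldsymbol\eta\|_S=O_P(\xi_q)$ with $\xi_q\to0$.*

*(ii) The errors are independent of $\{G_t,\eta_t\}$, with $C_\varepsilon\in\mathcal S(\iota,\varpi)$ and $\|C_\varepsilon\|_O\le m$. For all $i$ and $p\ge2$,*

$$
\sum_{l\ge0}\sup_t\big\|\mathsf E[\varepsilon_{i,t+l}\mid\varepsilon_{i1},\dots,\varepsilon_{it}]\big\|_{L^p}\le m\sqrt p.
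$$

*(iii) $(\log N)^3=O(T)$. For a sequence $\omega\ge(\log N/T)^{1/2}$ with $q\omega\to0$,*

$$
\|\mathbf E\mathbf E^*-C_\varepsilon\|_{\max}=O_P(\omega),\qquad\max_i\|\mathbf E_i\mathbf G^*\|_S=O_P(q^{1/2}\omega).
$$

**Remark 1.** Assumption 1 involves no restriction on rank, eigengaps or factor dynamics. Random factors independent of the errors are covered by conditioning. Part (ii) holds with $q=1$ when $\|\mathbf F\|_S$ and the $\|B_i\|_O$ are bounded.

In Assumption 2 one may take $\Gamma=C_\varepsilon$ for serially independent errors. For $\varepsilon_t=\sum_{l\ge0}\Psi_lz_{t-l}$, driven by standard Gaussian white noise, one may take $\Gamma=2\sum_l(l+1)^2\Psi_l\Psi_l^*$. When $L$ is bounded, the row-sum condition follows from the trace condition after enlarging $m$.

**Remark 2.** Assumption 4 follows from Assumptions 1–3 and the sparsity condition of LLSX. Here we read their basis functions as orthonormal, and their positive definiteness conditions as uniform in $q$, as their Lemma B.1 requires. The term $l=0$ in (ii) is controlled by their sub-Gaussian condition. The term of lag $l\ge1$ is at most their mixing coefficient $\tau(l)$, as one sees by testing it on linear functionals. Part (iii), with $\omega$ as in (1.1), follows from their Assumption 3(i) and their Lemmas B.4 and B.5.

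### 4.2 Convergence properties

Define

$$
\delta=\max\Big\{\sqrt{\frac{\log N}{T}},\ \frac{L}{\sqrt T},\ \xi^2,\ \Big(\frac{L^2\varpi}{N}\Big)^{1/\iota}\Big\},\tag{4.2}
$$

where $x^{1/\iota}=0$ if $\iota=0$ and $x<1$. Assumptions 1 and 3 give $\delta\le1$.

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $\epsilon>0$. There are constants $m_0$ and $T_0$, depending only on $(\epsilon,m,\iota)$, with the following property. If $T\ge T_0$ and $\rho=m_\rho\delta$ with $m_\rho\ge m_0$, then with probability at least $1-\epsilon$,*

$$
\|\widetilde C_\varepsilon-C_\varepsilon\|_{\max}\le3\rho,\qquad\|\widetilde C_\varepsilon-C_\varepsilon\|_{\ell_1}\le3\varpi\rho^{1-\iota}.\tag{4.3}
$$

The next theorem gives the direct comparison with (1.1).

**Theorem 4.2.** *Let Assumption 4 hold as $N,T\to\infty$, and let $L$ be a sufficiently large constant. Take $\rho=m_\rho\delta_\circ$ in either of the following ways:*

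*(i) $J=1$ and $\delta_\circ=\omega+\xi_q^2+N^{-1/2}$;*

*(ii) $J=\lceil\log_2T\rceil$ and $\delta_\circ=\omega+\xi_q^2+(\varpi/N)^{1/\iota}$, provided that $L^2\varpi\le c_0N$.*

*For every $\epsilon>0$ and every sufficiently large constant $m_\rho$, (4.3) holds with probability at least $1-\epsilon$ for all large $N$ and $T$.*

**Remark 3.** A single pass already removes all powers of $q$ from (1.1) and replaces $\xi_q$ by $\xi_q^2$. Iterating improves the dependence on $N$, even when $q$ is fixed and there is no sieve error. Indeed, $(\varpi/N)^{1/\iota}=o(N^{-1})$ whenever $\varpi N^{\iota-1}\to0$. The $\ell_1$ bounds obtained from the entrywise rates quoted in Section 1 cannot tend to zero without this condition.

### 4.3 Minimax optimality

From now on each $\mathscr H_i$ is infinite-dimensional. Let $\mathcal P(L,\xi)$ be the class of models satisfying Assumptions 1 and 2.

**Theorem 4.3.** *Let Assumption 3 hold and $L\ge2$. There is $c_1>0$, depending only on $\iota$, such that every estimator $\check C$ satisfies*

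$$
\sup_{\mathcal P(L,\xi)}\mathsf P\big(\|\check C-C_\varepsilon\|_{\max}\ge c_1\delta\big)\ge\tfrac14,\tag{4.4}
$$

$$
\sup_{\mathcal P(L,\xi)}\mathsf P\big(\|\check C-C_\varepsilon\|_{\ell_1}\ge c_1\varpi\delta^{1-\iota}\big)\ge\tfrac14.\tag{4.5}
$$

*For (4.5), and only when $\delta=(\log N/T)^{1/2}$, we assume in addition that*

$$
\varpi\ge2,\qquad\varpi\delta^{1-\iota}\le1,\qquad\varpi\delta^{-\iota}\le\sqrt N.\tag{4.6}
$$

**Remark 4.** All four terms of (4.2) are therefore necessary. The proof uses only serially independent errors. The term $L/\sqrt T$ exploits the functional nature of the data, as its construction uses $\lfloor T/L^2\rfloor$ directions of a single curve.

We finally turn to ill-posed models. Fix $\beta>0$ and let

$$
L_\beta=\min\big\{T^{1/(4\beta+2)},\ (c_0N/\varpi)^{1/(2+2\beta\iota)}\big\}.
$$

Let $\mathcal P_\beta$ consist of the models with non-random factors such that $\max_i\|\boldsymbol\chi_i\|_S^2\le m$, $\psi(L)\le L^{-\beta}$ for every $L\ge1$, and Assumption 2 holds with $L=L_\beta$. Let $\mathcal P_\beta^\sharp$ be the subclass with serially independent errors.

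**Theorem 4.4.** *Suppose that $(1+\log N)^3\le T$ and $\varpi\le c_0N$.*

*(i) The minimax rate over $\mathcal P_\beta$ is*

$$
\delta_\beta=\max\Big\{\sqrt{\frac{\log N}{T}},\ T^{-\beta/(2\beta+1)},\ \Big(\frac{\varpi}{N}\Big)^{\beta/(1+\beta\iota)}\Big\},
$$

*and it is attained by $\widetilde C_\varepsilon$ with $L=L_\beta$.*

*(ii) If $N\ge\varpi T^2$, the minimax rate over $\mathcal P_\beta^\sharp$ is*

$$
\delta_\beta^\sharp=\max\Big\{\sqrt{\frac{\log N}{T}},\ T^{-\beta/(\beta+1)}\Big\},
$$

*and it is attained by $\widetilde C_\varepsilon^{\,\sharp}$.*

*Precisely, the conclusions of Theorems 4.1 and 4.3 hold for the stated class and estimator, with $\delta$ replaced by the stated rate (also in the proviso (4.6)). The constants may now depend on $\beta$.*

**Remark 5.** Suppose that $N\ge\varpi T^2$ grows polynomially in $T$. With independent errors, the rate $(\log N/T)^{1/2}$ of the factor-free problem is attainable if and only if $\beta\ge1$. With the serial correlation permitted by (4.1), it is not attainable for any finite $\beta$.

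## 5 Conclusion

Functional factors need not be reduced to finitely many scalar factors before the idiosyncratic covariance is estimated. Working with the aggregation error sharpens the known rate for dual factor structures and yields minimax rates for factors of infinite rank. Several questions remain open. The exact rates are proved for Gaussian errors, and our choices of $L$ and $\rho$ depend on the model class. We have not determined the rate over $\mathcal P_\beta^\sharp$ for all $N<\varpi T^2$. Our lower bounds also use the freedom of the factor paths, so mixing conditions on the factors might allow faster rates in the ill-posed case.

## Appendix A: Proofs of the main results

Write $\Sigma=C_\varepsilon$, and let $M$ denote constants that may differ between occurrences. Put

$$
\Xi=\mathbf E\mathbf E^*-\Sigma,\qquad Z=\boldsymbol\chi\mathbf E^*+\mathbf E\boldsymbol\chi^*+\Xi,\qquad\text{so that}\qquad\widehat C-\Sigma=\boldsymbol\chi\boldsymbol\chi^*+Z.
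$$

Let $U^{(i)}$ be the weights of Lemma B.1, which depend only on $\boldsymbol\chi$. Set $u_i=e_i-U^{(i)}$ and $\mathbf R_i=u_i\boldsymbol\chi$. For $h\ge1$, let $\Pi$ be the spectral projection of $\boldsymbol\chi^*\boldsymbol\chi/N$ for the interval $[1/h,\infty)$, and let $\Pi^\perp=I_T-\Pi$. Define

$$
Y_i=u_iZ-u_i\mathbf E\Pi\boldsymbol\chi^*=\mathbf R_i\mathbf E^*+u_i\mathbf E\Pi^\perp\boldsymbol\chi^*+u_i\Xi,\tag{A.1}
$$

and note that

$$
u_iZu_j^*=\mathbf R_i\mathbf E^*u_j^*+u_i\mathbf E\mathbf R_j^*+u_i\Xi u_j^*.\tag{A.2}
$$

Lemmas B.2 and B.3 are deterministic. They reduce the analysis of $\widetilde C_\varepsilon$ to the four quantities

$$
a_1=\max_i\|u_i\mathbf E\Pi\|_S,\quad a_2=\frac{\|Z\|_S}{N},\quad a_3=\max_i\frac{\|Y_i\|_S}{\sqrt N},\quad a_4=\max_{i,j}\|u_iZu_j^*\|_S,
$$

which enter through

$$
\zeta=4\big(\xi^2+a_1^2+L\sqrt h\,a_1a_2+La_3+a_4\big).\tag{A.3}
$$

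**Proof of Theorem 4.1.** All $O_P$ statements in this proof follow from moment bounds whose constants depend only on $m$. Take $h=q+\log N$. Assumption 1(ii) gives

$$
\operatorname{rank}\Pi\le q+mh,\quad\|\boldsymbol\chi\Pi^\perp\|_S^2\le(1+m)N,\quad\|\boldsymbol\chi\Pi^\perp\|_O^2\le N/h,\quad\|\boldsymbol\chi\|_S^2\le mqN.\tag{A.4}
$$

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence $\|\Gamma\|_O\le mN/L^2$, and every weight $U$ satisfies

$$
\operatorname{tr}(U\Gamma U^*)\le\sum_{k,l}\|U_k\|_O\|\Gamma_{kl}\|_1\|U_l\|_O\le m|U|^2/L^2.
$$

In the notation of Lemma B.4, therefore, $\lambda_{u_i}^2\le\alpha_{u_i}^2\le6m$, $\alpha_I^2\le mN$ and $\lambda_I^2\le mN/L^2$.

We apply that lemma with $p=2$ for $a_2$, and with $p=2\log N$ otherwise. For the latter $p$, a maximum over at most $N^2$ variables costs a factor of at most $N^{2/p}=e$ in $L^p$. Using (A.2), (A.4) and $\|\mathbf R_i\|_S\le\sqrt2$, we obtain

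$$
a_1=O_P\big(\sqrt{h/T}\big),\qquad a_2=O_P\big(\sqrt{q/T}\big),\qquad a_4=O_P\big(\sqrt{\log N/T}\big).
$$

Uniformly in $i$, the first and third terms on the right of (A.1) are $O_P\{\sqrt{N/T}\,(1+\sqrt{\log N}/L)\}$. The second is $O_P(\sqrt{N/T})$, because $h\ge\log N$. Thus $La_3=O_P(\delta)$.

Since $h^3\le T$, we also have $\sqrt h\,a_1=O_P(T^{-1/6})$, $a_1^2=O_P(T^{-1/2})$ and $\sqrt h\,a_1a_2=O_P(T^{-1/2})$. Consequently $\zeta=O_P(\delta)$. For suitable $m_0$ and $T_0$, both $\sqrt h\,a_1\le1/2$ and $36\zeta\le\rho$ hold with probability at least $1-\epsilon$.

Moreover, $\Sigma\preceq\Gamma$ gives $\|\Sigma\|_{\max}\le m\le2^J\rho$ for large $T$. The inequality $L^2\varpi\rho^{-\iota}\le c_0N$ is part of Assumption 3 if $\iota=0$, and follows from $m_0\ge c_0^{-1/\iota}$ if $\iota>0$. Lemmas B.2 and B.3(i) now yield (4.3). ∎

**Proof of Theorem 4.2.** Take $\xi=\psi(L)$, which is $O_P(\xi_q)$ by Example 1. Stacking the loadings, we have $\boldsymbol\chi=\Lambda\mathbf G+B\boldsymbol\eta$ with $\|\Lambda\|_O+\|B\|_O\le M\sqrt N$. Weyl's inequality shows that $\nu_q$ is bounded away from zero *w.p.a.1*. Also $\sum_{l>q}\nu_l\le M\|\boldsymbol\eta\|_S^2$, because $\Lambda\mathbf G$ has rank at most $q$. Taking $h$ to be a large constant therefore gives $\|\boldsymbol\chi\Pi^\perp\|_S=O_P(\sqrt N\xi_q)$.

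Put $\omega'=T^{-1/2}\log N$. Assumption 4(iii) gives $\omega'=O(\sqrt\omega)$, so $\omega'\xi_q=O(\omega+\xi_q^2)$. Apply Lemma B.5 conditionally on $\{G_t,\eta_t\}$, with $p=2\log N$. This gives

$$
\max_{i,k}\|\mathbf E_k\mathbf R_i^*\|_S+\max_k\|\mathbf E_k\boldsymbol\eta^*\|_S+N^{-1/2}\max_k\|\mathbf E_k\Pi^\perp\boldsymbol\chi^*\|_S=O_P(\omega'\xi_q).\tag{A.5}
$$

By (2.2), every operator $W$ with values in $\mathscr H$ satisfies

$$
\|u_iW\|_S\le(1+\sqrt2L)\max_k\|e_kW\|_S.\tag{A.6}
$$

Combining (A.1), (A.2), (A.5) and (A.6) with $\|\Xi\|_{\max}=O_P(\omega)$, we find that $a_3+a_4=O_P(\omega+\xi_q^2)$.

Next, since $q\omega\to0$,

$$
N^{-1/2}\max_k\|\mathbf E_k\boldsymbol\chi^*\|_S=O_P(\sqrt q\,\omega+\omega'\xi_q)=O_P(\sqrt\omega).
$$

It follows that $a_2=O_P(\sqrt\omega)$. We have $\Pi=\boldsymbol\chi^*(\Pi\boldsymbol\chi^+)^*$ and $\|\Pi\boldsymbol\chi^+\|_O\le\sqrt{h/N}$, so (A.6) also gives $a_1=O_P(\sqrt\omega)$. Thus Lemma B.2 applies *w.p.a.1*, with $\zeta=O_P(\omega+\xi_q^2)$.

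Assumption 4(ii) implies $\operatorname{tr}\Sigma_{ii}\le2m^2$. Hence $\|\Sigma\|_{\max}\le M$ and $\|e_i\Sigma\|_S^2\le\|\Sigma\|_O\operatorname{tr}\Sigma_{ii}\le M$. Part (i) of the theorem now follows from Lemma B.3(ii). Part (ii) follows from Lemma B.3(i), whose remaining conditions are checked as in the previous proof. ∎

**Proof of Theorem 4.3.** We argue according to which term attains the maximum in (4.2). Throughout, $c>0$ is a sufficiently small constant.

*Step 1: the case $\delta=(\log N/T)^{1/2}$.* Take $\chi=0$. Let the errors be serially independent and supported on one direction in each $\mathscr H_i$, so that $\Sigma$ is an $N\times N$ matrix, and take $\Gamma=\Sigma$. Let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$. For symmetric $D$ with $\|D\|_O\le1/2$, the Kullback–Leibler divergence of $\mathcal N(0,I+D)^{\otimes T}$ from $\mathcal N(0,I)^{\otimes T}$ is at most $T\|D\|_S^2$.

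The $N$ matrices $(I+c\delta\,b_ib_i^\top)/2$ are admissible and are $c\delta/2$ apart in $\|\cdot\|_{\max}$. Their divergences from the model with covariance $I/2$ are at most $c^2\log N$. Proposition C.1(iii) gives (4.4).

For (4.5), put $n=\lfloor(\varpi-1)\delta^{-\iota}\rfloor$. By (4.6), $\varpi\delta^{-\iota}/4\le n\le\sqrt N$ and $n\delta\le1$. Consider the matrices $I+c\delta(b_1a^\top+ab_1^\top)$, where $a\in\{0,1\}^N$ has $n$ ones and first coordinate zero. They are positive definite, lie in $\mathcal S(\iota,\varpi)$ and have absolute row sums at most 2. Their divergences from the model with covariance $I$ are at most $2c^2n\log N$. Proposition C.1(iv) provides at least $\exp(0.09\,n\log N)$ of them at mutual $\ell_1$ distance at least $cn\delta/2$. Proposition C.1(iii) gives (4.5).

*Step 2: two explanations of the same data.* Put $n=\lceil\varpi\delta^{-\iota}\rceil$ if $\iota>0$, and $n=\lfloor\varpi\rfloor$ if $\iota=0$. By (4.2) and Assumption 3,

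$$
\varpi\delta^{-\iota}\le N/L^2.\tag{A.7}
$$

Thus $\varpi\delta^{-\iota}/2\le n\le\min\{N,\,2\varpi\delta^{-\iota},\,2N/L^2\}$. We shall choose integers $1\le d\le K\le T$ and a number $\sigma>0$ such that

$$
\lceil T/K\rceil\sigma^2d\le1/4,\qquad c\delta/2\le\sigma^2\sqrt d\le c\delta.\tag{A.8}
$$

Embed $\mathbb R^K\oplus\mathbb R^d$ in every $\mathscr H_i$. Let $w_t$ run periodically through the standard basis of $\mathbb R^K$, and let $z$ be a $d\times K$ matrix of independent standard normal variables. Set

$$
y_t=\sigma zw_t,\qquad X_{it}=\big(w_t,\ y_tI(i\le n)\big).
$$

In the model $\mathsf P_0$, we put $\chi_{it}=(w_t,0)$ and treat the remainder as idiosyncratic. Then $\psi(1)=0$, and Assumption 1 holds. The blocks $\Sigma_{ij}$ equal $\sigma^2I_d$ for $i,j\le n$ and vanish otherwise. By (A.8), $\Sigma\in\mathcal S(\iota,\varpi)$, where for $\iota>0$ we take $2c^\iota\le1$. The Cauchy–Schwarz inequality within each residue class modulo $K$ gives (4.1) with $\Gamma=\lceil T/K\rceil\Sigma$. Assumption 2 then follows from (A.8) and $n\le2N/L^2$.

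In the model $\mathsf P_z$, the matrix $z$ is fixed, $F_t=(w_t,y_t)$, $\chi=X$ and $\varepsilon=0$. Consider three weights.

- The weight $U_k(w,y)=(w,0)/N$ has size 1. Its error is zero for $i>n$ and $\|\mathbf y\|_S$ for $i\le n$.
- The average of the first $n$ series has size $\sqrt{N/n}$ and is exact for $i\le n$.
- The weight $U_k(w,y)=(w,\sigma zw)/N$ has size at most $1+\sigma\|z\|_O$ and is exact for $i\le n$.

By Markov's inequality and Proposition C.1(v), the event $\mathcal G=\{\|\mathbf y\|_S^2\le4\sigma^2d,\ \|z\|_O\le8\sqrt K\}$ has probability at least $1/2$. For $z\in\mathcal G$ we have $\max_i\|\boldsymbol\chi_i\|_S^2\le2$ and

$$
\psi(1)^2\le4\sigma^2d,\qquad\psi(L_0)=0\quad\text{for}\quad L_0=\min\big\{\sqrt{N/n},\ 1+8\sigma\sqrt K\big\}.\tag{A.9}
$$

Suppose that $\mathsf P_z$ belongs to the class for every $z\in\mathcal G$. The targets under $\mathsf P_0$ and $\mathsf P_z$ are $\sigma^2\sqrt d$ apart in $\|\cdot\|_{\max}$, and $n\sigma^2\sqrt d$ apart in $\|\cdot\|_{\ell_1}$. Fix one of the norms. Let $\mathcal A$ be the event that $\check C$ is at less than half this distance from the target under $\mathsf P_0$.

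The law of the data under $\mathsf P_0$ is the Gaussian mixture of the laws $\mathsf P_z$. If $\mathsf P_0(\mathcal A^c)<1/4$, then $\mathsf P_0(\mathcal A\cap\mathcal G)>1/4$, so $\mathsf P_z(\mathcal A)>1/4$ for some $z\in\mathcal G$. In either case, some model in the class makes the error at least half the distance with probability at least $1/4$. By (A.8), this proves (4.4) and (4.5).

*Step 3: choice of parameters.* If $\delta=\xi^2$, take $K=T$, $d=1$ and $\sigma^2=c\delta$. Then (A.9) gives $\psi(L)\le\xi$. If $\delta=(L^2\varpi/N)^{1/\iota}$, take the same values. Now $n\ge N/L^2$, so $L_0\le L$. If $\delta=L/\sqrt T$, take $K=T$, $d=\lfloor T/L^2\rfloor$ and $\sigma^2=cL^2/T$. Then $L_0\le1+8\sqrt c\,L\le L$. In each case (A.8) holds, and $\mathsf P_z\in\mathcal P(L,\xi)$ for all $z\in\mathcal G$. ∎

**Proof of Theorem 4.4.** *Upper bound in (i).* Assumptions 1–3 hold with $q=1$, $L=L_\beta$ and $\xi=L_\beta^{-\beta}$. For these values, $\xi^2\le M\delta_\beta$, $L/\sqrt T\le T^{-\beta/(2\beta+1)}$ and $(L^2\varpi/N)^{1/\iota}\le(\varpi/N)^{\beta/(1+\beta\iota)}$. Theorem 4.1 gives the claim.

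*Upper bound in (ii).* Now (4.1) holds with $\Gamma=\Sigma$. We have $\operatorname{tr}\Sigma_{ii}\le m$ and $\|\Sigma\|_O\le\|\Sigma\|_{\ell_1}\le m\varpi$. Put

$$
\Delta_0=\mathsf E\Delta=\frac TN\boldsymbol\chi^*\boldsymbol\chi+\frac{\operatorname{tr}\Sigma}{N}I_T,\qquad P_0=(I_T+\Delta_0)^{-1}.
$$

Then $\|\boldsymbol\chi P_0^{1/2}\|_O\le\sqrt{N/T}$. Since $\operatorname{tr}\Delta_0\le2mT$, Jensen's inequality gives $\operatorname{tr}P_0\ge T/(1+2m)$.

We first replace $P$ by $P_0$. For a unit vector $a\in\mathbb R^T$, let $b=P_0^{1/2}a$ and $f=b^\top\Delta b=(T/N)\|\mathbf Xb\|^2$. In the notation of Proposition C.1(i), $\mathcal Df\le2N^{-1}(m\varpi T)^{1/2}\|\mathbf Xb\|$. Lemma B.4(i) and $\varpi T\le N$ give $\|\mathbf Xb\|_{L^T}\le M\sqrt{N/T}$. Therefore

$$
\|f-\mathsf Ef\|_{L^T}\le M\sqrt{\varpi T/N}\le MT^{-1/2}.
$$

Maximising over a $1/4$-net of the unit sphere with at most $9^T$ points, we get $\|P_0^{1/2}(\Delta-\Delta_0)P_0^{1/2}\|_O=O_P(T^{-1/2})$. Hence $P=P_0^{1/2}(I_T+\Theta)P_0^{1/2}$ with $\|\Theta\|_O=O_P(T^{-1/2})$. Lemma B.4(i) also gives $\max_i\|\mathbf X_i\|_S=O_P(1)$. Replacing $P$ by $P_0$ thus changes the argument of $s_\rho$ in (3.3) by $O_P(T^{-1/2})$, uniformly in $i,j$.

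By serial independence, $\mathsf E[\mathbf E_iP_0\mathbf E_j^*]=T^{-1}(\operatorname{tr}P_0)\Sigma_{ij}$. Lemma B.4 with $p=2\log N$ yields

$$
\max_{i,j}\Big\|\frac{T}{\operatorname{tr}P_0}\mathbf X_iP_0\mathbf X_j^*-\Sigma_{ij}\Big\|_S\le M\max_{i,j}\|\boldsymbol\chi_iP_0\boldsymbol\chi_j^*\|_S+O_P\big(\sqrt{\log N/T}\big).\tag{A.10}
$$

It remains to bound the first term on the right. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\boldsymbol\chi_iP_0^{1/2}$. For each $L\ge1$, choose the best weight $U$ of size at most $L$ and write

$$
\boldsymbol\chi_iP_0^{1/2}=U\boldsymbol\chi P_0^{1/2}+(\boldsymbol\chi_i-U\boldsymbol\chi)P_0^{1/2}.
$$

The first summand has operator norm at most $L/\sqrt T$, and the second has Hilbert–Schmidt norm at most $L^{-\beta}$. Weyl's inequality with $L=x\sqrt T$ gives

$$
\phi(x):=\sum_l(\varsigma_l-x)_+^2\le(Tx^2)^{-\beta}\qquad\text{for }x\ge T^{-1/2}.
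$$

Also $\phi(x)\le m$ for all $x\ge0$. At $x_*=T^{-\beta/(2\beta+2)}$ the displayed bound reads $\phi(x_*)\le x_*^2$, so $\varsigma_1\le2x_*$. Hence

$$
\sum_l\varsigma_l^4=12\int_0^\infty x\phi(x)\,dx\le\frac{6m}{T}+12T^{-\beta}\int_{T^{-1/2}}^{2x_*}x^{1-2\beta}dx\le M\Big(x_*^4+\frac{\log T}{T}\Big).
$$

The last step follows by treating $\beta<1$, $\beta=1$ and $\beta>1$ separately. Hölder's inequality for Schatten norms and $T\le N$ now show that (A.10) is $O_P(\delta_\beta^\sharp)$, uniformly over the class. Inequality (B.3) below then gives (4.3) for $\widetilde C_\varepsilon^{\,\sharp}$.

*Lower bounds.* Let $\delta$ denote $\delta_\beta$ or $\delta_\beta^\sharp$. Step 1 of the previous proof applies unchanged. So does Step 2, because (A.7) holds with $L=L_\beta$. In (i) this follows from $\varpi\delta^{-\iota}\le N(\varpi/N)^{1/(1+\beta\iota)}$. In (ii) it follows from $\varpi\delta^{-\iota}\le\varpi\sqrt T\le N/T$ and $L_\beta^2\le T$.

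Take $d=1$ and $\sigma^2=c\delta$, and put $L_1=\delta^{-1/(2\beta)}\ge1$. It suffices to arrange (A.8) and $L_0\le2L_1$. For then (A.9) gives $\psi(L)=0$ when $L\ge2L_1$, and $\psi(L)^2\le4c\delta\le L^{-2\beta}$ when $1\le L\le2L_1$, provided that $c\le4^{-\beta-1}$. There are three cases.

- If $\delta=(\varpi/N)^{\beta/(1+\beta\iota)}$, take $K=T$. Then $N/n\le2N\delta^\iota/\varpi=2L_1^2$.
- If $\delta=T^{-\beta/(2\beta+1)}$, take $K=\lceil T\delta\rceil$. Then $\lceil T/K\rceil\sigma^2\le2c$ and $\sigma^2K\le2cT\delta^2=2cL_1^2$.
- If $\delta=T^{-\beta/(\beta+1)}$ in (ii), take $K=T$, so that the errors are serially independent. Then $\sigma^2K=cT\delta=cL_1^2$.

In each case both requirements hold for small $c$. ∎

## Appendix B: Proofs of technical lemmas

The first lemma explains why the aggregation error enters the rates quadratically.

**Lemma B.1.** *If $\psi(L)\le\xi$, there are weights $U^{(i)}$ such that $\mathbf R_i=\boldsymbol\chi_i-U^{(i)}\boldsymbol\chi$ satisfies*

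$$
|U^{(i)}|\le\sqrt2L,\qquad\|\mathbf R_i\|_S\le\sqrt2\xi,\qquad\|\mathbf R_i\boldsymbol\chi^*\|_S\le\sqrt{2N}\,\xi^2/L.
$$

**Proof of Lemma B.1.** The case $\xi=0$ is immediate. Otherwise, let $U^{(i)}$ minimise $\|\boldsymbol\chi_i-U\boldsymbol\chi\|_S^2+(\xi/L)^2|U|^2$. A minimiser exists by the compression argument of Section 2. The minimum is at most $2\xi^2$, which gives the first two bounds.

Put $W=\mathbf R_i\boldsymbol\chi^*$. Replacing $U^{(i)}$ by $U^{(i)}+xW$, with $x>0$, changes the objective by at most

$$
-2x\|W\|_S^2+2x(\xi/L)^2|U^{(i)}|\,|W|+O(x^2).
$$

The change is non-negative. Letting $x\downarrow0$ and using $|W|\le\sqrt N\|W\|_S$ proves the third bound. ∎

**Lemma B.2.** *Suppose that $\psi(L)\le\xi$ and $\sqrt h\,a_1\le1/2$. There are weights $\bar U^{(i)}$ of size at most $2L$ such that, with $\bar u_i=e_i-\bar U^{(i)}$ and $\zeta$ as in (A.3),*

$$
\max_i\|\bar u_i(\widehat C-\Sigma)\|_S\le\sqrt N\zeta/L,\qquad\max_{i,j}\|\bar u_i(\widehat C-\Sigma)\bar u_j^*\|_S\le\zeta.\tag{B.1}
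$$

**Proof of Lemma B.2.** Let $V_i=u_i\mathbf E\Pi\boldsymbol\chi^+$. Then $V_i\boldsymbol\chi=u_i\mathbf E\Pi$ and $\sqrt N\|V_i\|_S\le\sqrt h\,a_1\le1/2$. By (2.2), the weight $\bar U^{(i)}=U^{(i)}+V_i$ has size at most $\sqrt2L+1/2\le2L$. Since $\bar u_i\boldsymbol\chi=\mathbf R_i-u_i\mathbf E\Pi$, we have

$$
\bar u_i(\widehat C-\Sigma)=\mathbf R_i\boldsymbol\chi^*+Y_i-V_iZ.
$$

By Lemma B.1, its norm is at most $\sqrt N(\sqrt2\xi^2/L+a_3+\sqrt h\,a_1a_2)$. This proves the first bound.

For the second, expand

$$
\bar u_i(\widehat C-\Sigma)\bar u_j^*=(\bar u_i\boldsymbol\chi)(\bar u_j\boldsymbol\chi)^*+u_iZu_j^*-u_iZV_j^*-V_iZu_j^*+V_iZV_j^*.
$$

The first two terms have norms at most $4\xi^2+2a_1^2$ and $a_4$. We have $u_iZV_j^*=Y_iV_j^*+(u_i\mathbf E\Pi)(u_j\mathbf E\Pi)^*$, so the third and fourth terms each have norm at most $a_3/2+a_1^2$. The last has norm at most $ha_1^2a_2\le\sqrt h\,a_1a_2$. These bounds sum to at most $\zeta$. ∎

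**Lemma B.3.** *Suppose that (B.1) holds for some weights of size at most $2L$. Then (4.3) holds under either of the following conditions:*

*(i) $\rho\ge36\zeta$, $\ 2^J\rho\ge\|\Sigma\|_{\max}$ and $L^2\varpi\rho^{-\iota}\le c_0N$;*

*(ii) $J=1$ and $\rho\ge18\zeta+72L^2N^{-1/2}\max_i\|e_i\Sigma\|_S$.*

**Proof of Lemma B.3.** Consider round $r$. Put $D=\Sigma-\Sigma^{(r-1)}$, so that $A=\widehat C-\Sigma+D$, and let

$$
\vartheta=LN^{-1/2}\Big(\max_i\|e_iD\|_S+\max_i\|\bar U^{(i)}D\|_S\Big).
$$

The weight $\bar U^{(i)}$ is feasible in (3.1). Hence

$$
\|v_iA\|_S\le\|\bar u_iA\|_S\le\sqrt N(\zeta+\vartheta)/L,\qquad\|v_i-\bar u_i\|_O\le4L/\sqrt N.
$$

Let $\check\Sigma_{ij}=\Sigma^{(r-1)}_{ij}+v_iAv_j^*$. As $A$ and $D$ are self-adjoint,

$$
\begin{aligned}
\check\Sigma_{ij}-\Sigma_{ij}={}&(v_i-\bar u_i)(v_jA)^*+\bar u_iA(v_j-\bar u_j)^*+\bar u_i(\widehat C-\Sigma)\bar u_j^*\\
&-\bar U^{(i)}(e_jD)^*-\bar u_iD(\bar U^{(j)})^*.
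\end{aligned}
$$

Each of the first two terms has norm at most $4(\zeta+\vartheta)$, the third at most $\zeta$, and each of the last two at most $2\vartheta$. Therefore

$$
\|\check\Sigma-\Sigma\|_{\max}\le9\zeta+12\vartheta.\tag{B.2}
$$

Next, for any matrix of operators $\check\Sigma$ and any $x>0$,

$$
\|\check\Sigma-\Sigma\|_{\max}\le x/2\quad\Longrightarrow\quad\|s_x(\check\Sigma_{ij})-\Sigma_{ij}\|_S\le3\min\{x,\|\Sigma_{ij}\|_S\}.\tag{B.3}
$$

Indeed, a block with $\|\Sigma_{ij}\|_S\le x/2$ is estimated by zero, and every other block has error at most $3x/2$. By sparsity, the bounds in (B.3) sum over $j$ to at most $3\varpi x^{1-\iota}$, and their squares sum to at most $9\varpi x^{2-\iota}$.

Under (ii) we have $D=\Sigma$, and (2.2) gives $\vartheta\le3L^2N^{-1/2}\max_i\|e_i\Sigma\|_S$. Then (B.2) and (B.3) prove (4.3).

Under (i) we show by induction that $\|\Sigma^{(r)}_{ij}-\Sigma_{ij}\|_S\le3\min\{\rho_r,\|\Sigma_{ij}\|_S\}$ for all $i,j$. This holds for $r=0$, because $\rho_0\ge\|\Sigma\|_{\max}$. Assume it for $r-1$, and put $\theta=L^2\varpi\rho_{r-1}^{-\iota}/N\le c_0$. Then $\|e_iD\|_S^2\le9\varpi\rho_{r-1}^{2-\iota}$ and $\|D\|_{\ell_1}\le3\varpi\rho_{r-1}^{1-\iota}$. Every weight $U$ satisfies

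$$
\|UD\|_S^2\le\sum_j\Big(\sum_k\|U_k\|_O\|D_{kj}\|_S\Big)^2\le\|D\|_{\ell_1}^2|U|^2/N.
$$

Thus $\vartheta\le\rho_{r-1}(3\sqrt\theta+6\theta)\le0.018\rho_r$. The right side of (B.2) is at most $\rho_r/4+0.216\rho_r<\rho_r/2$, and (B.3) completes the induction. Taking $r=J$ gives (4.3). ∎

**Lemma B.4.** *Let the errors be jointly Gaussian and satisfy (4.1) with a trace-class $\Gamma$. For a non-random bounded operator $u$ defined on $\mathscr H$, put $\alpha_u=\|u\Gamma^{1/2}\|_S$ and $\lambda_u=\|u\Gamma^{1/2}\|_O$. For $2\le p\le T$, the following hold with an absolute constant $M$.*

*(i) For every non-random bounded operator $Q$ with values in $\mathbb R^T$,*

$$
\|u\mathbf EQ\|_{L^p}\le MT^{-1/2}\big(\alpha_u\|Q\|_S+\sqrt p\,\lambda_u\|Q\|_O\big).
$$

*(ii) For non-random $u,v$ and a non-random symmetric $T\times T$ matrix $Q$ with $\|Q\|_O\le1$,*

$$
\big\|u(\mathbf EQ\mathbf E^*-\mathsf E[\mathbf EQ\mathbf E^*])v^*\big\|_{L^p}\le MT^{-1/2}\big(\alpha_u\alpha_v+\sqrt p\,\lambda_u\lambda_v\big).
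$$

**Proof of Lemma B.4.** Let $W$ be the centred operator in question. Put $f_H=\langle H,W\rangle$, using the Hilbert–Schmidt inner product. Apply Proposition C.1(i) to each coordinate of $W$, and then to $\|W\|_S$. This gives

$$
\|W\|_{L^p}\le\Big(\sum_H\mathsf E(\mathcal Df_H)^2\Big)^{1/2}+M\sqrt p\,\Big\|\sup_{\|H\|_S=1}\mathcal Df_H\Big\|_{L^p},\tag{B.4}
$$

where the sum runs over an orthonormal basis. For such a basis, $\sum_H\|A_1HA_2\|_S^2=\|A_1\|_S^2\|A_2\|_S^2$.

In (i), $\mathcal Df_H=T^{-1/2}\|\Gamma^{1/2}u^*HQ^*\|_S$, and the claim follows from (B.4). In (ii),

$$
\mathcal Df_H\le T^{-1/2}\big(\|\Gamma^{1/2}u^*Hv\mathbf EQ\|_S+\|\Gamma^{1/2}v^*H^*u\mathbf EQ\|_S\big).
$$

Since $\mathsf E\|u\mathbf E\|_S^2\le\alpha_u^2$, and likewise for $v$, the first term of (B.4) is at most $2T^{-1/2}\alpha_u\alpha_v$. The supremum is at most $T^{-1/2}(\lambda_u\|v\mathbf E\|_O+\lambda_v\|u\mathbf E\|_O)$.

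Apply (i), with exponent $T$, to each point of a $1/2$-net of the unit sphere in $\mathbb R^T$ having at most $5^T$ points. This shows that the $L^T$ norm of $\|u\mathbf E\|_O$ is at most $M(\lambda_u+T^{-1/2}\alpha_u)$, and similarly for $v$. Substitute these bounds into (B.4), and use $p\le T$, $\lambda_u\le\alpha_u$ and $\lambda_v\le\alpha_v$. ∎

**Lemma B.5.** *Under Assumption 4(ii), every non-random sequence $y_1,\dots,y_T$ in a Hilbert space satisfies $\|\mathbf E_i\mathbf y^*\|_{L^p}\le2mpT^{-1/2}\|\mathbf y\|_S$ for $p\ge2$.*

**Proof of Lemma B.5.** Let $\mathcal F_t=\sigma(\varepsilon_{i1},\dots,\varepsilon_{it})$, taken to be trivial for $t\le0$. Write $\varepsilon_{it}=\sum_{l\ge0}d_{t,l}$, where $d_{t,l}=\mathsf E[\varepsilon_{it}\mid\mathcal F_{t-l}]-\mathsf E[\varepsilon_{it}\mid\mathcal F_{t-l-1}]$. For fixed $l$, the operators $d_{t,l}\otimes y_t$ are martingale differences. Proposition C.1(ii) gives

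$$
\Big\|T^{-1}\sum_td_{t,l}\otimes y_t\Big\|_{L^p}\le\sqrt{p/T}\,\|\mathbf y\|_S\sup_t\|d_{t,l}\|_{L^p}.
$$

Sum over $l$, and use $\sum_l\sup_t\|d_{t,l}\|_{L^p}\le2m\sqrt p$. ∎

## Appendix C: Moment and testing inequalities

The following results are known.

**Proposition C.1.** *(i) (Gaussian Poincaré inequality; Pisier, 1986.) Let the errors be centred, jointly Gaussian and satisfy (4.1). Let $f$ be a polynomial in $(\varepsilon_1,\dots,\varepsilon_T)$, or the norm of a Hilbert-valued polynomial, and put $\mathcal Df=(\sum_t\|\Gamma^{1/2}\nabla_{\varepsilon_t}f\|^2)^{1/2}$. Then $\mathsf{Var}f\le\mathsf E(\mathcal Df)^2$, and $\|f-\mathsf Ef\|_{L^p}\le M\sqrt p\,\|\mathcal Df\|_{L^p}$ for $p\ge2$, with $M$ absolute.*

*(ii) (Rio, 2009.) Martingale differences satisfy $\|\sum_tD_t\|_{L^p}^2\le(p-1)\sum_t\|D_t\|_{L^p}^2$ for $p\ge2$. The Hilbert-valued case follows from the real one by pairing with an independent isonormal process.*

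*(iii) (Fano's inequality.) If $R\ge4$ laws each have Kullback–Leibler divergence at most $(\log R)/4$ from a common law, then every test among them has maximal error probability at least $1/4$.*

*(iv) (Massart, 2007, Lemma 4.10.) If $N'\ge4n$, there are at least $\exp\{0.2\,n\log(N'/n)\}$ vectors in $\{0,1\}^{N'}$ with exactly $n$ ones and mutual Hamming distances at least $n/2$.*

*(v) (Davidson and Szarek, 2001.) A $d\times K$ matrix $z$ of independent standard normal variables satisfies $\mathsf E\|z\|_O\le\sqrt d+\sqrt K$.*
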